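# Higher-Order Responsibility under Horn and Other Rule-Based Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Naumov proved that it is $\Pi_{2d+1}$-complete to decide whether responsibility of order at most $d$ closes the responsibility gap of a sequential mechanism. Their lower bound is inherited from quantified Boolean formulae, so it does not cover constraints whose quantified versions are easy. This paper shows how far the hardness extends. For each fixed $d\ge2$, the problem is $\Pi_{2d-1}$-complete for Horn constraints and $\Pi_{2d-3}$-complete for Horn constraints of width three, but polynomial for 2-CNF and affine constraints. More generally, for every finite Boolean constraint language with constants, the problem is either polynomial or $\Pi_{2d-3}$-hard, and its level in the polynomial hierarchy is determined to within one. When $d$ is part of the input, each such language gives a polynomial, an NP-complete, or a PSPACE-complete problem.

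## 1 Introduction

The norms that govern people and machines are seldom arbitrary Boolean formulae. Usually, they are lists of short if-then rules, and such rules are easy to reason about. One might hope that they also make it easy to check that somebody is accountable for every violation. This paper identifies the rules for which that hope is justified.

#### Horn Rules

Consider a variation of the river example used by Halpern (2016) and by Jiang and Naumov (2026). A water authority decides whether to install a filter for the pollutant of factory A (variable $f_a$) and whether to install one for the pollutant of factory B (variable $f_b$). Next, A decides whether to dump its pollutant ($p_a$). Finally, B does the same ($p_b$). Either pollutant kills the fish unless it is filtered, and no filter copes with both at once. The *deontic constraint* is
$$(p_a\to f_a)\wedge(p_b\to f_b)\wedge\neg(p_a\wedge p_b).$$
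This is a *Horn* formula: each clause has at most one positive literal.

Following Frankfurt's (1969) principle of alternative possibilities, an agent is responsible for the death of the fish if, at her turn, she had an action that guaranteed its survival. If $f_b=1$, then A can save the fish by not dumping. If $f_a=1$, then B can. The authority never can, because both factories might dump. If there are no filters and A dumps, then the fish dies and nobody is responsible. These outcomes form the *responsibility gap*.

#### Second-Order Duties

An agent who could have guaranteed that the gap is avoided is *second-order responsible*. Higher orders are defined by repeating this step (Shi 2024; Jiang and Naumov 2026). In our example, the authority rules out the gap exactly when its action satisfies
$$f_a\vee f_b.$$
This condition is not Horn. It is a disjunction because the authority only needs *some* factory to be accountable. Thus, higher-order responsibility can create logical structure that the rules themselves cannot express.

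#### First Result

A mechanism is *$d$-gap-free* if, for every violation, someone is responsible at order at most $d$. Jiang and Naumov (2026) show that recognising such mechanisms is $\Pi_{2d+1}$-complete. Their reduction places the matrix of a quantified formula inside the constraint. It yields nothing for Horn constraints, because quantified Horn formulae can be evaluated in polynomial time (Kleine Büning, Karpinski, and Flögel 1995).

**Theorem 1 shows that Horn constraints nevertheless lower the complexity by only two levels.** Bounding the *width*, the largest number of literals in a clause, by any constant $k\ge3$ saves at most two more. The table shows the results for each fixed $d\ge2$. As in the original problem, the numbers of agents and variables are unbounded.

| Deontic constraint | Deciding $d$-gap-freeness |
|---|---|
| arbitrary (Jiang and Naumov 2026) | $\Pi_{2d+1}$-complete |
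| 3-CNF | $\Pi_{2d}$-complete |
| Horn | $\Pi_{2d-1}$-complete |
| Horn of width $k$, for any fixed $k\ge5$ | $\Pi_{2d-2}$-complete |
| Horn of width 3 | $\Pi_{2d-3}$-complete |
| 2-CNF or affine | polynomial time |

The 3-CNF row is a routine adaptation of the original proof. The rows below it need different arguments.

#### Second Result

The constraint in our example is also a 2-CNF formula. Yet, for 2-CNF constraints and fixed $d$, the disjunctions that arise are too weak to cause hardness. **Theorem 2 locates the boundary for every finite Boolean constraint language with constants and every fixed $d\ge2$.** The problem is polynomial for affine, 2-CNF, IHS, and dual IHS languages. Here, an IHS ("implicative hitting set") rule forbids a combination of deeds, demands a single deed, or says that one deed requires another. Every other language is $\Pi_{2d-3}$-hard, and it is $\Pi_{2d}$-complete unless it is Horn or dual Horn.

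#### Third Result

The boundary moves when $d$ is part of the input. **Theorem 3 shows that, among the same languages, only the affine ones then escape NP-hardness.** Rules of the form $p\to q$ already make the problem PSPACE-complete.

#### Related Problems in the Literature

Shi (2024) introduced higher-order gaps and gave a polynomial model-checking algorithm for explicitly listed game trees. For mechanisms given by formulae, the case $d=1$ is also treated by Jiang and Naumov (2025). These works do not restrict the form of the constraint.

Classification by constraint language goes back to Schaefer (1978). For satisfiability and for quantified formulae with constants, the tractable languages are the Horn, dual Horn, 2-CNF, and affine ones. Creignou, Khanna, and Sudan (2001) give proofs and also discuss the IHS classes. The closest analogue of our boundary is due to Eriksson et al. (2026). They study quantified formulae parameterised by backdoor size and number of alternations, and show that Horn, unlike 2-CNF and affine, is W[1]-hard. That is a different problem, but the selector in our Lemma 7 is close in spirit to their hardness proof.

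The players Devil and Moralist and the extra variables in Lemma 3 come from Jiang and Naumov (2026). A player who may override a limited number of moves appears in the work of Lichtenstein, Linial, and Saks (1989), where the other moves are random.

## 2 Formal Setting

The first two definitions restate those of Jiang and Naumov (2026) in terms of sets.

**Definition 1.** A *mechanism* is a triple $(n,\mathbf v,\gamma)$. Agents $1,\dots,n$ *own* pairwise disjoint finite lists $\mathbf v_1,\dots,\mathbf v_n$ of propositional variables. The *constraint* $\gamma$ is a quantifier-free formula over these variables.

An *action* of agent $i$ is an assignment to $\mathbf v_i$. A *history* of length $i$ is a sequence of actions of agents $1,\dots,i$. The empty history is $\varepsilon$. A *profile* $s$ is a history of length $n$, and $s_{<i}$ is its prefix of length $i-1$. A profile is *acceptable* if it satisfies $\gamma$. A history is *viable* if it extends to an acceptable profile. Assignments are compared coordinatewise, and $\mathbf 1$ is the all-ones assignment.

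**Definition 2.** Let $G_0$ be the set of unacceptable profiles. Agent $i$ is *$(d+1)$-order responsible* under $s\in G_d$ if she has an action $a$ such that no profile extending $s_{<i}a$ is in $G_d$. Let $G_{d+1}$ consist of the profiles in $G_d$ under which nobody is $(d+1)$-order responsible. The set $\mathsf{GF}^d$ consists of the mechanisms with $G_d=\varnothing$.

Our main tool is the following quantity.

**Definition 3.** The *cost* $c(s)$ of a profile is $0$ if $s$ is acceptable and $\infty$ otherwise. For a shorter history $u$,
$$c(u)=\min\Big\{\max_a c(ua),\ 1+\min_a c(ua)\Big\},\tag{1}$$
where $a$ ranges over the actions of the next agent.

Equation (1) describes a game. At each turn, Moralist either pays one unit and chooses the action or lets Devil choose it. Then $c(u)$ is the least budget with which Moralist can force an acceptable profile from $u$. It is finite exactly when $u$ is viable.

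**Lemma 1.** *For each $d\ge0$:*

1. *a mechanism is in $\mathsf{GF}^d$ iff $c(\varepsilon)\le d$;*
2. *$s\in G_{d+1}$ iff $s$ is unacceptable and $c(s_{<i}a)>d$ for all $i$ and $a$.*

*Proof.* We show by induction on $d$ that
$$s\in G_d\quad\text{iff}\quad\text{every prefix of $s$, including $\varepsilon$ and $s$, costs more than } d.\tag{2}$$
For $d=0$, this holds because $c(u)=0$ iff all profiles extending $u$ are acceptable.

Assume (2) for $d$. By (1), an incomplete history that costs more than $d$ has a one-step extension that costs more than $d$. Hence, a history extends to a profile in $G_d$ iff all its prefixes cost more than $d$. Applied to $\varepsilon$, this gives item 1.

It also shows that $s\in G_{d+1}$ implies the condition in item 2. By (1) and backward induction along $s$, that condition implies that all prefixes of $s$ cost more than $d+1$. Finally, suppose that all prefixes of $s$ cost more than $d+1$. Then $s\in G_d$, and $c(s_{<i}a)\ge c(s_{<i})-1>d$ for all $i$ and $a$. So each $s_{<i}a$ extends to a profile in $G_d$, and $s\in G_{d+1}$. This cycle of implications proves item 2, as well as (2) for $d+1$. $\Box$

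Let $\mathsf{First}^d$ be the set of mechanisms in which agent 1 has an action $a$ with $c(a)\le d$. Put $\Sigma_0=\Pi_0=\mathrm P$.

**Lemma 2.** *Restrict all problems to a class of constraints closed under substitution of constants. If $\mathsf{GF}^d\in\Pi_k$, then $\mathsf{First}^d\in\Sigma_{k+1}$. If $\mathsf{First}^d\in\Sigma_k$, then $\mathsf{GF}^{d+1}\in\Pi_{k+1}$.*

*Proof.* Substituting a history into $\gamma$ gives a mechanism for the remaining agents with the same costs. For the first statement, guess the action and use item 1 of Lemma 1. For the second, item 2 says that $G_{d+1}=\varnothing$ iff, for every unacceptable $s$, one of the $n$ mechanisms obtained by substituting some $s_{<i}$ is in $\mathsf{First}^d$. $\Box$

The next two lemmas serve the lower bounds.

**Lemma 3.** *Let $E\subseteq\{1,\dots,m\}$, where $m\le n$, and let $K\ge0$ be an integer such that every history of length $m$ costs at least $K$. Give each agent $i\in E$ a new variable $q_i$ and add the conjunct $q_i$ to the constraint. The new mechanism is in $\mathsf{GF}^{K+|E|}$ iff*
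$$Q_1a_1\dots Q_ma_m\ \big(c(a_1\dots a_m)=K\big),$$
*where $Q_i$ is $\exists$ for $i\in E$ and $\forall$ otherwise.*

*Proof.* Let $c'$ be the new cost, and identify each old history with the new one in which all new variables are 1. Put $K_i=K+|\{j\in E:j>i\}|$. We show by backward induction that each old history $u$ of length $i\le m$ has $c'(u)\ge K_i$, with equality iff $Q_{i+1}a_{i+1}\dots Q_ma_m\,(c(ua_{i+1}\dots a_m)=K)$.

For $i=m$, we have $c'(u)=c(u)$. If $i+1\in E$, then actions with $q_{i+1}=0$ have infinite cost. So $c'(u)=1+\min_ac'(ua)$, where $a$ ranges over old actions, and the claim follows. If $i+1\notin E$, then $c'(ua)\ge K_i$ for all $a$. The second term of (1) exceeds $K_i$, so $c'(u)\ge K_i$, with equality iff $c'(ua)=K_i$ for all $a$. Now apply Lemma 1. $\Box$

**Lemma 4.** *Suppose that $\gamma\equiv\exists\mathbf w\,\psi$. Add a last agent who owns $\mathbf w$ and a new variable $q$, and replace $\gamma$ with $\psi\wedge q$. The new mechanism is in $\mathsf{GF}^{d+1}$ iff the old one is in $\mathsf{GF}^d$.*

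*Proof.* An old profile now costs $1$ if it was acceptable and $\infty$ otherwise. By (1), the cost of every old history increases by one. Apply Lemma 1. $\Box$

#### Constraint Languages

We assume that no clause mentions a variable twice. A CNF has *width* $k$ if its clauses have at most $k$ literals. The positive variable of a Horn clause, if any, is its *head*, and the other variables are its *premises*. A formula is

- *affine* if it is a system of linear equations modulo 2;
- *IHS* if it is a conjunction of negative clauses, positive unit clauses, and implications $p\to q$;
- *essentially negative* if it is a conjunction of negative clauses, positive unit clauses, and equalities $p\leftrightarrow q$.

The *dual* of a class is obtained by swapping 0 and 1, which does not affect costs.

A *language* $\Gamma$ is a finite set of Boolean relations. It is Horn, affine, and so on, if each of its relations is given by a formula of that kind. A *$\Gamma$-constraint* is a conjunction of atoms $R(z_1,\dots,z_k)$, where $R\in\Gamma$ and each $z_i$ is a variable or one of the constants 0 and 1. The restriction of $\mathsf{GF}^d$ to such constraints is $\mathsf{GF}^d(\Gamma)$. We say that $\Gamma$ *defines* the relations of the form $\exists\mathbf w\,\psi$, where $\psi$ is a $\Gamma$-constraint.

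A non-affine language contains a relation that is neither empty nor full. Some tuple inside that relation differs from a tuple outside it in only one place, so an atom expresses $q$ or $\neg q$. Either literal can serve in Lemmas 3 and 4. We use this without further mention.

We rely on the following known results.

- **Fact A** (Stockmeyer 1976; Wrathall 1976). Evaluating $\forall\mathbf x_1\exists\mathbf x_2\dots Q\mathbf x_k\,\varphi$ is $\Pi_k$-complete, with $\varphi$ in 3-DNF for odd $k$ and in 3-CNF for even $k$. For arbitrary prefixes and 3-CNF matrices, it is PSPACE-complete.
- **Fact B** (Schaefer 1978). A language that is not Horn, dual Horn, 2-CNF, or affine defines every Boolean relation.
- **Fact C** (see Creignou, Khanna, and Sudan 2001). A relation is Horn iff it is closed under coordinatewise minimum. Projections and prime implicates of Horn relations are Horn, and likewise for 2-CNF. Satisfiability is polynomial for both classes. A satisfiable Horn formula has a least model, computable in polynomial time.

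## 3 First Result

This section deals with Horn constraints and ends with Theorem 1. Its first lemma turns the disjunction from the introduction into a reduction.

**Lemma 5.** *Let $d\ge1$, and let $\theta_t(\mathbf x_1,\dots,\mathbf x_{2d-1},\mathbf w_t)$, for $1\le t\le m$, be Horn formulae of width $k\ge1$ with disjoint lists $\mathbf w_t$. In polynomial time, one can build a mechanism with a Horn constraint of width $k+m-1$ that is in $\mathsf{GF}^d$ iff*
$$\forall\mathbf x_1\exists\mathbf x_2\dots\forall\mathbf x_{2d-1}\ \bigvee_{t\le m}\exists\mathbf w_t\,\theta_t.$$

*Proof.* Agent $i\le2d-1$ owns $\mathbf x_i$. These agents are followed by $m$ *factories*. Factory $t$ owns $\mathbf w_t$ and a new variable $g_t$. The constraint is
$$\neg(g_1\wedge\dots\wedge g_m)\ \wedge\ \bigwedge_{t\le m}\Big(\bigwedge_{j\ne t}g_j\to\theta_t\Big).$$
Distributing the premises over the clauses of each $\theta_t$ gives a Horn formula of the stated width.

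Let $u$ be a history of length $2d-1$. Then $c(u)\ge1$, because Devil can set every $g_t$ to 1.

Suppose that some $\theta_t$ is satisfiable under $u$. Moralist pays at factory $t$, satisfies $\theta_t$, and sets $g_t=0$. This satisfies every conjunct, whatever the other factories do. So $c(u)=1$.

Suppose that no $\theta_t$ is satisfiable under $u$. Then an acceptable profile needs two zeros among $g_1,\dots,g_m$. If Devil always chooses 1, then Moralist must pay twice. So $c(u)\ge2$.

Apply Lemma 3 to the first $2d-1$ agents, with $K=1$ and $E=\{2,4,\dots,2d-2\}$. $\Box$

Any Horn formula is equivalent to an existentially quantified Horn formula of width 3. To see this, repeatedly replace two premises $p,p'$ of a long clause with a new variable $w$ and add the clause $p\wedge p'\to w$. We call this *splitting*.

**Lemma 6.** *$\mathsf{GF}^d$ is $\Pi_{2d-1}$-hard for Horn constraints if $d\ge1$. It is $\Pi_{2d-3}$-hard for Horn constraints of width 3 if $d\ge2$.*

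*Proof.* Each term of a DNF is a Horn formula, so the first statement follows from Fact A and Lemma 5. For the second, take the first statement for $d-1$, split the clauses, and apply Lemma 4. $\Box$

This reduction uses one factory per term. The next one uses only three factories.

**Lemma 7.** *If $d\ge2$, then $\mathsf{GF}^d$ is $\Pi_{2d-2}$-hard for Horn constraints of width 5.*

*Proof.* Consider $\forall\mathbf x_1\dots\exists\mathbf x_{2d-2}\,\varphi$, where $\varphi$ is a 3-CNF with variables $p_1,\dots,p_r$. Add new variables $p'_1,\dots,p'_r$ to $\mathbf x_{2d-2}$. Obtain $\varphi^*$ from $\varphi$ by replacing each positive literal $p_t$ with $\neg p'_t$. All clauses of $\varphi^*$ are negative, and
$$\varphi\ \equiv\ \exists p'_1\dots\exists p'_r\,\Big(\varphi^*\wedge\bigwedge_t(p_t\vee p'_t)\Big).$$
Let $\mathbf x_{2d-1}$ consist of new variables $y_1,\dots,y_r$, and consider the Horn formulae
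$$\alpha_1=\bigwedge_t\Big(\bigwedge_{j\ne t}y_j\to p_t\Big),\qquad\alpha_2=\bigwedge_t\Big(\bigwedge_{j\ne t}y_j\to p'_t\Big),\qquad\alpha_3=\bigwedge_ty_t.$$
If no $y_t$ is 0, then $\alpha_3$ holds. If at least two are 0, then $\alpha_1$ holds. If $y_t$ is the only zero, then $\alpha_1\vee\alpha_2\vee\alpha_3$ reduces to $p_t\vee p'_t$. Therefore,
$$\forall\mathbf x_{2d-1}\bigvee_{i\le3}(\varphi^*\wedge\alpha_i)\ \equiv\ \varphi^*\wedge\bigwedge_t(p_t\vee p'_t).$$
Split each $\varphi^*\wedge\alpha_i$ and apply Lemma 5 with $k=m=3$. Hardness follows from Fact A. $\Box$

We turn to the matching upper bounds. Let $\gamma$ be Horn, and define
$$H_j=\exists\mathbf v_j\forall\mathbf v_{j+1}\dots\forall\mathbf v_n\,\gamma.$$
This formula depends only on the actions of the agents before $j$. Its universal quantifiers can be removed by deleting the corresponding literals from all clauses. By Fact C, it describes a Horn relation and can be evaluated in polynomial time. We may assume that $n\ge2$, since appending agents without variables changes no cost.

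**Lemma 8.** *Let $\gamma$ be a Horn formula of width $k$.*

1. *A profile is in $G_1$ iff no $H_j$ holds under it.*
2. *If a profile violates a clause $C$ of $\gamma$ and satisfies $H_j$, then $j$ owns a variable of $C$.*
3. *If $G_1\ne\varnothing$, then $G_1$ contains a profile with at most $k+1$ zeros.*

*Proof.* Item 1 follows from Definition 2, because every acceptable profile satisfies $H_n$. For item 2, suppose that $j$ owns no variable of $C$. Whatever she does, the later agents can repeat their actions and violate $C$.

For item 3, let $s\in G_1$ violate a clause $C$. For each of the at most $k$ owners $j$ of variables of $C$, write $H_j$ as a Horn formula and choose a clause $C_j$ of it that $s$ violates. Let $s'$ be 0 on the heads of $C$ and of the clauses $C_j$, and 1 elsewhere. Then $s'\ge s$, so $s'$ violates all these clauses. Thus, $H_j$ fails under $s'$ for these owners $j$. It fails for all other agents by item 2. $\Box$

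The next lemma, proved in the appendix, shows that no reduction like that of Lemma 7 is available at width 3 unless the hierarchy collapses.

**Lemma 9.** *For Horn constraints of width 3, $\mathsf{First}^1$ is in P.*

**Theorem 1.** *For each fixed $d\ge2$, the set $\mathsf{GF}^d$ is*

1. *$\Pi_{2d-1}$-complete for Horn constraints;*
2. *$\Pi_{2d-2}$-complete for Horn constraints of any fixed width $k\ge5$;*
3. *$\Pi_{2d-3}$-complete for Horn constraints of width 3.*

*Proof.* The lower bounds are Lemmas 6 and 7. Each upper bound follows by iterating Lemma 2 from a polynomial starting point. For item 1, $\mathsf{First}^0\in\mathrm P$, because this problem asks whether $H_1$ holds. For item 2, $\mathsf{GF}^1\in\mathrm P$ by Lemma 8. For item 3, $\mathsf{First}^1\in\mathrm P$ by Lemma 9. $\Box$

## 4 Second Result

Here we find where the hardness stops for fixed $d$. The classification is Theorem 2, and we begin with its tractable cases.

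**Lemma 10.** *For affine constraints, $c(\varepsilon)$ is computable in polynomial time.*

*Proof.* The sets of acceptable continuations of two viable histories of equal length are translates of each other. A translation merely permutes the actions of each agent, so the two histories have the same cost.

Hence, whenever $ua$ is viable, $c(u)=c(ua)$ if all one-step extensions of $u$ are viable, and $c(u)=1+c(ua)$ otherwise. Gaussian elimination tells these cases apart. It also finds an acceptable profile along which to count, or shows that $c(\varepsilon)=\infty$. $\Box$

For 2-CNF and IHS constraints, we track the future agents whose freedom has already been restricted. Moralist must pay for each of them, so only few can be tolerated.

**Lemma 11.** *For each fixed $d\ge1$, the set $\mathsf{GF}^d$ is in P for 2-CNF constraints and for IHS constraints.*

*Proof.* In the 2-CNF case, call all literals *tracked*. In the IHS case, track only the negative ones. Draw an edge from $\ell$ to $\ell'$ if both are tracked and $\neg\ell\vee\ell'$ is a clause of $\gamma$.

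For a history $u$, let $U(u)$ be the set of literals reachable, in zero or more steps, from the tracked literals true under $u$. Every acceptable extension of $u$ satisfies all of $U(u)$. Let $L(u)$ be the set of agents who act after $u$ and own a variable occurring in $U(u)$. If Devil chooses for any such agent, he can falsify a literal of $U(u)$. Thus,
$$c(u)\ge|L(u)|.\tag{3}$$

**Claim 1.** *Let $u$ and $u'$ have equal length. Suppose that $u'$ is viable, $L(u')\subseteq L(u)$, and every untracked literal true under $u'$ is true under $u$. Then $c(u')\le c(u)$.*

*Proof of Claim.* Since $u'$ is viable, $U(u')$ is consistent. For an action or profile $s$, let $\tilde s$ be $s$ overwritten to agree with $U(u')$.

First, if $s$ is an acceptable extension of $u$, then $\tilde s$ is an acceptable extension of $u'$. It extends $u'$ because each literal true under $u'$ either lies in $U(u')$, or is true under $u$ and, by the viability of $u'$, is not overwritten. Acceptability is the usual autarky argument for 2-CNF. Suppose that a clause loses a true literal $\neg\ell$, where $\ell\in U(u')$. It is not a unit clause, because $u'$ is viable. In both cases of the lemma, it therefore has the form $\neg\ell\vee\ell'$ with $\ell'$ tracked. Then $\ell'\in U(u')$, so $\tilde s$ satisfies the clause.

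Now use backward induction on the length. For profiles, $c(u')=0$. Otherwise, let $i$ be the next agent and let $ua$ be viable. By the previous paragraph, $u'\tilde a$ is viable. Every untracked literal true under $\tilde a$ is true under $a$. Every tracked literal true under $\tilde a$ is true under $a$ or lies in $U(u')$. Hence, $U(u'\tilde a)\subseteq U(u')\cup U(ua)$, and
$$L(u'\tilde a)\subseteq(L(u')\setminus\{i\})\cup L(ua)=L(ua).$$
By induction, $c(u'\tilde a)\le c(ua)$. This inequality is trivial if $ua$ is not viable. So $\min_ac(u'a)\le\min_ac(ua)$.

If $\max_ac(ua)$ is finite, then $i\notin L(u)$, so $i\notin L(u')$, and $\tilde a=a$ for all $a$. So $\max_ac(u'a)\le\max_ac(ua)$ as well. Apply (1). $\boxtimes$

We describe a procedure $\mathrm{Test}(u,e)$ that decides whether $c(u)\le e$, for $e\le d$. It rejects if $u$ is not viable or $|L(u)|>e$, which is correct by (3). Otherwise, it accepts if $u$ is a profile. In the remaining case, let $i$ be the next agent. The procedure accepts iff one of the following two checks succeeds.

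*(a) Moralist pays.* For each set $L$ of at most $e$ agents after $i$, find an action $a$, if one exists, such that $ua$ is viable and $L(ua)\subseteq L$. The inclusion means that $L(u)\setminus\{i\}\subseteq L$ and that $a$ falsifies each tracked literal that reaches a later agent outside $L$. So this is a 2-CNF or Horn satisfiability problem. In the IHS case, take the least such $a$. The check succeeds if one of the calls $\mathrm{Test}(ua,e-1)$ accepts.

If $c(ub)\le e-1$ for some $b$, then $|L(ub)|\le e$ by (3). The action $a$ found for $L=L(ub)$ has $c(ua)\le c(ub)$ by Claim 1. Thus, check (a) succeeds iff $1+\min_bc(ub)\le e$.

*(b) Devil chooses.* Call an action *sparse* if it has at most $d+2$ zeros. The check fails if $ua$ is not viable for some sparse $a$. Otherwise, call $\mathrm{Test}(ua,e)$ for $a=\mathbf 1$ and for each sparse $a$ with $L(ua)\ne L(u)$. The check succeeds if all these calls accept.

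We show that check (b) succeeds iff $\max_bc(ub)\le e$. The "if" direction is clear. Suppose that the check succeeds. By Fact C, the actions $b$ with $ub$ viable are described by clauses with at most two positive literals. Any such clause is violated by a sparse action. Hence, every $ub$ is viable. In particular, $i\notin L(u)$ and $L(u)\subseteq L(ub)$.

Fix $b$. For each agent in $L(ub)\setminus L(u)$, or for $e+1$ of them if there are more than $e$, choose a tracked literal that is true under $b$ and reaches that agent. Let $a$ satisfy the chosen literals and be 1 elsewhere. Then $a$ is one of the tested actions, so $c(ua)\le e$. By (3), at most $e$ agents were chosen. Thus, $L(ub)\subseteq L(ua)$. Since $b\le a$, Claim 1 gives $c(ub)\le c(ua)\le e$.

By (1), the procedure is correct. To bound its running time, consider a branch of the recursion from $\mathrm{Test}(\varepsilon,d)$. It has at most $d+1$ calls of type (a), and each lowers $|L(u)|$ by at most one. Calls of type (b) never lower $|L(u)|$, and they raise it unless $a=\mathbf 1$. The branch ends once $|L(u)|>d$. So all but $O(d)$ of its calls are of type (b) with $a=\mathbf 1$. On an input of size $N$, each exceptional call has $N^{O(d)}$ possible positions and arguments. The total time is $N^{O(d^2)}$. $\Box$

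The following lemma is a known consequence of Post's lattice. The appendix gives a direct proof.

**Lemma 12.** *A Horn language that is not IHS defines the relation $p_1\wedge p_2\to h$.*

**Theorem 2.** *Let $\Gamma$ be a finite language, used with constants, and fix $d\ge2$.*

1. *If $\Gamma$ is affine, 2-CNF, IHS, or dual IHS, then $\mathsf{GF}^d(\Gamma)$ is in P.*
2. *Otherwise, if $\Gamma$ is Horn or dual Horn, then $\mathsf{GF}^d(\Gamma)$ is $\Pi_{2d-3}$-hard and belongs to $\Pi_{2d-2}$. For each of these two classes, some such language is complete.*
3. *In all other cases, $\mathsf{GF}^d(\Gamma)$ is $\Pi_{2d}$-complete.*

*Proof.* Item 1 follows from Lemmas 1, 10, and 11 and duality.

For item 2, we may assume that $\Gamma$ is Horn. By splitting and Lemma 12, any Horn formula can be rewritten in polynomial time as $\exists\mathbf w\,\psi$, where $\psi$ is a $\Gamma$-constraint. Constants take the place of missing heads and premises. Lemma 4 then reduces $\mathsf{GF}^{d-1}$ for Horn constraints to $\mathsf{GF}^d(\Gamma)$, and Lemma 6 gives hardness. Membership follows from item 2 of Theorem 1, since $\Gamma$-constraints have bounded width. By the same theorem, the languages of all Horn clauses of width 3 and of width 5 attain the two bounds.

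For item 3, validity of a CNF is decidable in polynomial time. So $\mathsf{GF}^0(\Gamma)\in\mathrm P$, and Lemma 2 gives membership. For hardness, take $\forall\mathbf x_1\dots\exists\mathbf x_{2d}\,\varphi$ from Fact A. By Fact B, each clause of $\varphi$ can be replaced with a $\Gamma$-constraint whose auxiliary variables are added to $\mathbf x_{2d}$. Let agent $i$ own $\mathbf x_i$, and apply Lemma 3 with $K=0$ and $E=\{2,4,\dots,2d\}$. $\Box$

## 5 Third Result

Finally, we let the order vary. Write $\mathsf{GF}(\Gamma)$ for the set of pairs $(M,d)$ with $M\in\mathsf{GF}^d(\Gamma)$. It is in PSPACE, because (1) can be evaluated depth-first. Theorem 3 gives its exact complexity.

**Lemma 13.** *If $\Gamma$ defines $p\to q$, then $\mathsf{GF}(\Gamma)$ is PSPACE-hard.*

*Proof.* Take a quantified 3-CNF with $m$ clauses, each on three distinct variables. Introduce one agent per variable, in the order of the prefix. Then add one agent for each clause and each of the seven assignments $\rho$ to its variables that satisfy it. For each variable $p$ of the clause, this agent owns a new variable $w$. It is subject to the rule $w\to p$ if $\rho(p)=1$, and to the rule $p\to w$ if $\rho(p)=0$.

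Fix an assignment $u$ to the quantified variables. If $u$ agrees with $\rho$, then the rules of the corresponding agent are vacuous. Otherwise, she can both obey and break them. No rule involves two added agents, so $c(u)$ is the number of added agents whose $\rho$ disagrees with $u$. This is $7m$ minus the number of satisfied clauses. Thus, $c(u)\ge6m$, with equality iff $u$ satisfies the matrix.

Apply Lemma 3 with $K=6m$ and with $E$ the set of existential positions. Then use Lemma 4 to replace the implications with their definitions. $\Box$

**Lemma 14.** *If $\Gamma$ is essentially negative and not affine, then $\mathsf{GF}(\Gamma)$ is NP-complete.*

*Proof.* The equalities of $\gamma$ divide the variables into classes. In each class, choose a *leader* whose owner acts earliest. An agent is *bound* if she owns a non-leader, or the leader of a class that has a positive unit clause. We claim that $c(\varepsilon)\le d$ iff there are

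- a set $J$ of at most $d$ agents that contains all bound agents, and
- an acceptable profile $s$ in which all agents outside $J$ play $\mathbf 1$.

Suppose that $c(\varepsilon)\le d$. Let Devil destroy viability whenever he chooses for a bound agent, and play $\mathbf 1$ otherwise. Moralist's winning play against this strategy gives $s$, and the agents she pays for form $J$.

Conversely, given $J$ and $s$, let Moralist pay for the agents in $J$. She gives their leaders the values from $s$, and gives their other variables the actual values of the corresponding leaders. The outcome satisfies the equalities and the positive units. It is at most $s$, so it satisfies the negative clauses too. This proves the claim and membership in NP.

Since $\Gamma$ is not affine, one of its relations has a negative prime implicate with at least two literals. Set all but two variables of this implicate to 1 and quantify the variables outside it. The resulting relation omits $11$, contains $01$ and $10$ by primality, and contains $00$ by Fact C. So $\Gamma$ defines $\neg p\vee\neg q$.

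Given a graph, take one single-variable agent per vertex and one such clause per edge. By the claim, $c(\varepsilon)$ is the size of a smallest vertex cover. Lemma 4 now gives a reduction from the NP-complete vertex cover problem. $\Box$

The last lemma is also known from Post's lattice and is proved directly in the appendix.

**Lemma 15.** *A language that is not affine, essentially negative, or dual essentially negative defines $p\to q$.*

**Theorem 3.** *Let $\Gamma$ be a finite language, used with constants. If $\Gamma$ is affine, then $\mathsf{GF}(\Gamma)$ is in P. Otherwise, it is NP-complete if $\Gamma$ or its dual is essentially negative, and PSPACE-complete if not.*

*Proof.* Combine Lemmas 1, 10, 13, 14, and 15 with duality. $\Box$

## 6 Conclusion

The difficulty of auditing higher-order responsibility does not come only from the difficulty of the deontic constraint. The freedom to choose whom to hold accountable is enough to take Horn rules up the polynomial hierarchy, two levels per order. For finite Boolean languages with constants, we have found exactly when the audit is tractable, assuming $\mathrm P\ne\mathrm{NP}$, both for each fixed order $d\ge2$ and for an order given in the input. Item 2 of Theorem 2 leaves a window of one level for individual Horn languages. In particular, the exact level for Horn clauses of width 4 remains open.

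## References

Creignou, N.; Khanna, S.; and Sudan, M. 2001. *Complexity Classifications of Boolean Constraint Satisfaction Problems*. SIAM.

Eriksson, L.; Lagerkvist, V.; Ordyniak, S.; Osipov, G.; Panolan, F.; and Rychlicki, M. 2026. Backdoors for Quantified Boolean Formulas. arXiv:2604.15927.

Frankfurt, H. G. 1969. Alternate Possibilities and Moral Responsibility. *The Journal of Philosophy* 66(23): 829–839.

Halpern, J. Y. 2016. *Actual Causality*. MIT Press.

Jiang, J.; and Naumov, P. 2025. Responsibility Gap and Diffusion in Sequential Decision-Making Mechanisms. arXiv:2507.02582.

Jiang, J.; and Naumov, P. 2026. Higher-Order Responsibility. *Proceedings of AAAI* 40(42): 35545–35552. arXiv:2506.01003.

Kleine Büning, H.; Karpinski, M.; and Flögel, A. 1995. Resolution for Quantified Boolean Formulas. *Information and Computation* 117(1): 12–18.

Lichtenstein, D.; Linial, N.; and Saks, M. 1989. Some Extremal Problems Arising from Discrete Control Processes. *Combinatorica* 9(3): 269–287.

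Schaefer, T. J. 1978. The Complexity of Satisfiability Problems. *Proceedings of STOC*, 216–226.

Shi, Q. 2024. Responsibility in Extensive Form Games. *Proceedings of AAAI* 38. arXiv:2312.07637.

Stockmeyer, L. J. 1976. The Polynomial-Time Hierarchy. *Theoretical Computer Science* 3(1): 1–22.

Wrathall, C. 1976. Complete Sets and the Polynomial-Time Hierarchy. *Theoretical Computer Science* 3(1): 23–33.

## Technical Appendix

**Lemma 9.** *For Horn constraints of width 3, $\mathsf{First}^1$ is in P.*

*Proof.* Write profiles as $(x,y)$, where $x$ is the action of agent 1. Throughout, $j$ ranges over agents $2,\dots,n$. Let $Y$ be the set of all $y$ with at most four zeros. Applying Lemmas 1 and 8 to the mechanism obtained by substituting $x$ gives
$$c(x)\le1\iff\forall y\ \exists j\ H_j(x,y)\iff\forall y\in Y\ \exists j\ H_j(x,y).\tag{4}$$
We cover the set of such $x$ by polynomially many sets whose emptiness is easy to test.

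Call a property of $x$ *greedy* if a polynomial-time procedure, given $x$, finds the least $x'\ge x$ with the property or correctly reports that no $x'\ge x$ has it. Running the procedure on the all-zeros action decides whether the property is satisfiable. We use three observations.

- Properties given by existentially quantified Horn formulae are greedy, by Fact C.
- A conjunction of polynomially many greedy properties is greedy: apply their procedures in turn until $x$ stops growing or one of them reports failure.
- If $D$ is downward closed and decidable in polynomial time, and $K$ is greedy, then $D\vee K$ is greedy: return $x$ if $D(x)$ holds, and use the procedure for $K$ otherwise.

Let $\bar H_j(x,y)$ say that $H_j(x',y)$ holds for some $x'\ge x$. This is downward closed in $x$ and decidable in polynomial time. Let $S_i(x,y)$ say that every clause whose head is owned by agent 1 is already satisfied by the actions of agents $1,\dots,i$. For fixed $y$, this is a Horn formula in $x$. We have
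$$H_j(x,\mathbf 1)\wedge\bar H_j(x,y)\ \Rightarrow\ H_j(x,y),\tag{5}$$
$$S_i(x,y)\wedge\bar H_j(x,y)\ \Rightarrow\ H_j(x,y)\qquad\text{for } j>i.\tag{6}$$
Statement (5) holds because $(x,y)$ is the minimum of $(x,\mathbf 1)$ and $(x',y)$. For (6), the action of $j$ that works for $x'$ also works for $x$. Indeed, lowering $x'$ to $x$ endangers only clauses whose heads agent 1 owns, and those are satisfied before $j$ acts.

A *guess* consists of two agents $j_0,i\ge2$ and a list of at most five pairs $(p,j)$, where $p$ is a variable not owned by agent 1. For a guess and $y\in Y$, define $K_y(x)$ as follows.

1. If some listed variable is 1 in $y$, take the first such pair $(p,j)$ and let $K_y(x)$ be $\bar H_{j_0}(x,y)\vee H_j(x,y)$.
2. Otherwise, let $K_y(x)$ be $S_i(x,y)\wedge\big(H_i(x,y)\vee\bigvee_{j>i}\bar H_j(x,y)\big)$.

Put $K(x)=H_{j_0}(x,\mathbf 1)\wedge\bigwedge_{y\in Y}K_y(x)$. This property is greedy. By (4), (5), and (6), it implies $c(x)\le1$. There are polynomially many guesses, so it remains to prove the following claim.

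**Claim 2.** *If $c(x)\le1$, then $K(x)$ holds for some guess.*

*Proof of Claim.* By (4), choose $j_0$ with $H_{j_0}(x,\mathbf 1)$. Call a clause *open* if agent 1 owns its head and $x$ satisfies none of its literals. The profile $(x,\mathbf 1)$ violates every open clause. By item 2 of Lemma 8, agent $j_0$ owns a premise of each.

An open clause has at most two premises not owned by agent 1. Their owners therefore form a set $\{j_0,j\}$, possibly with $j=j_0$. Call $j$ the *partner* of the clause. Among these premises, choose one whose owner acts earliest and call it the *first premise*.

Let $P$ be the set of first premises of open clauses. List $\min\{5,|P|\}$ distinct elements of $P$, each paired with the partner of an open clause of which it is the first premise. Let $i$ be the last agent who owns an element of $P$, or $i=2$ if $P$ is empty. Now fix $y\in Y$.

In case 1, let $C$ be the open clause that produced the pair $(p,j)$. Change the actions of all agents from $\max\{j_0,j\}$ onwards to $\mathbf 1$. The resulting profile violates $C$. By (4) and item 2 of Lemma 8, it satisfies $H_{j_0}$ or $H_j$. Neither formula depends on the changed actions, so $H_{j_0}(x,y)\vee H_j(x,y)$ holds. This implies $K_y(x)$.

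In case 2, all listed variables are 0 in $y$. Since $y$ has at most four zeros, the list contains all of $P$. Every open clause is then satisfied through its first premise, so $S_i(x,y)$ holds.

It remains to rule out $H_j(x,y)$ for $2\le j<i$. If such a $j$ exists, then $P$ is nonempty, and some open clause has its first premise at agent $i$. That clause is violated if all agents from $i$ onwards play $\mathbf 1$, whatever $j$ does. So $H_j(x,y)$ fails. By (4), $H_j(x,y)$ holds for some $j\ge i$, and $K_y(x)$ follows. $\boxtimes$

This completes the proof of the lemma. $\Box$

In the last two proofs, we use the fact that if $C$ is a prime implicate of a relation, then each literal of $C$ is the only true literal of $C$ under some tuple of the relation.

**Lemma 12.** *A Horn language that is not IHS defines the relation $p_1\wedge p_2\to h$.*

*Proof.* Some relation of the language has a prime implicate $p_1\wedge\dots\wedge p_m\to h$ with $m\ge2$. Set $p_3,\dots,p_m$ to 1 and quantify the variables outside the implicate. This defines a Horn relation $S(p_1,p_2,h)$. It omits $110$ and contains $010$, $100$, and $111$. By Fact C, it also contains $000$.

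The implication $p\to q$ is equivalent to $S(p,1,q)$ if $011\in S$, and to $S(q,p,p)$ otherwise. Finally, $p_1\wedge p_2\to h$ is equivalent to $\exists w\,(S(p_1,p_2,w)\wedge(w\to h))$. $\Box$

**Lemma 15.** *A language that is not affine, essentially negative, or dual essentially negative defines $p\to q$.*

*Proof.* Suppose that such a language $\Gamma$ does not define implication. By Fact B, Lemma 12, and duality, $\Gamma$ is 2-CNF, IHS, or dual IHS. Write its relations in that form, shortening each clause to a prime implicate.

Project a relation onto the variables of one of its two-literal clauses. By primality, the projection is the clause itself, equality (if the signs differ), or disequality (if they agree). Since implication is not definable, each clause $p\to q$ can be replaced with $p\leftrightarrow q$. An IHS language would then be essentially negative, and dually. So $\Gamma$ is 2-CNF, and both a positive and a negative two-literal clause occur.

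Since $\Gamma$ is not affine, some clause with two literals of the same sign equals its projection. By duality, assume that it is positive, so $\Gamma$ defines $w\vee q$. The projection $N(p,w)$ for a negative clause is $\neg p\vee\neg w$ or $p\ne w$. In either case, $\exists w\,(N(p,w)\wedge(w\vee q))$ is equivalent to $p\to q$, a contradiction. $\Box$
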